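# Private Revelations: A Decidability Dichotomy for Parity Games with Partial Information on Both Sides

Claude

*Autonomous unpublished manuscript*

## Abstract

Parity objectives are undecidable in stochastic games with partial information. Belly et al. showed that random revelations of the state restore decidability for one player, but not for two players who receive them publicly. We show that the obstacle is what one player can learn about the revelations made to the other. In our model, after each round, a set of players is drawn from a fixed law and told the new state and the last actions. We call the law *private* if its support is closed under supersets, as it is when each player has an independent sensor. For every private law, finite concurrent parity games with arbitrary signals are qualitatively determined, and almost-sure, positive and limit-sure winning are in EXPTIME. These problems are EXPTIME-complete unless both players are always informed. For every other law, all three are undecidable. The positive results come from a reduction to a finite game of perfect observation, in which each player announces what they will do if they are never informed again.

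## 1 Introduction

A stochastic game with signals describes two adversaries who act simultaneously on a finite system and watch it through their own sensors. Given a parity objective, one asks whether a player can win with probability 1 (*almost surely*), with positive probability, or with probability arbitrarily close to 1 (*limit-surely*). All three questions are undecidable even with a single player, that is, in partially observable Markov decision processes (POMDPs) (Baier, Größer, and Bertrand 2012; Gimbert and Oualhadj 2010).

Belly et al. (2025) proved that almost-sure parity becomes EXPTIME-complete in POMDPs if every transition has some chance of revealing its target. They also proved that the same assumption leaves two-player games undecidable. In that reduction the players receive the same signals, so each can react when the other is informed.

**The question of this paper** is which revelations make two-player games decidable. We take any finite game with signals. After each round, we draw a set $R\subseteq\{1,2\}$ from a law $\mu$ and tell the players in $R$ the new state and the last actions. The law is **private** if
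$$\mu(R)>0 \text{ and } R\subseteq R' \quad\Longrightarrow\quad \mu(R')>0 .$$
Equivalently, a player can never be certain that the opponent was left uninformed.

**Theorem 1.** *Fix a law $\mu$, and consider finite parity games with signals, with revelations of the state and last actions drawn from $\mu$.*

1. *Suppose $\mu$ is private. A player has an almost-sure strategy if and only if the opponent has no positive strategy. A player wins limit-surely if and only if the opponent has no uniformly positive strategy. Almost-sure, positive and limit-sure winning depend only on the supports of the distributions. They are in EXPTIME, and are EXPTIME-complete if $\mu(\{1,2\})<1$.*
2. *If $\mu$ is not private, all three problems are undecidable, already with four priorities.*

For example, informing each player independently with probability $\varepsilon>0$ is private. Informing both at once with probability $\varepsilon<1$, and otherwise nobody, is not. The latter law becomes private as soon as $\{1\}$ and $\{2\}$ receive any positive mass.

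The positive result allows simultaneous moves, incomparable signals, and strategies with unrestricted memory and randomization. Without revelations, such games are 2EXPTIME-complete for almost-sure Büchi objectives. For CoBüchi objectives they are neither decidable nor qualitatively determined (Bertrand, Genest, and Gimbert 2017).

**The main difficulty** is that a private revelation does not restart the game. An informed player learns the state, but not what the opponent believes, and may have to exploit the opponent's ignorance in order to win. Strategies based on belief supports cannot suffice, since even concurrent games of perfect observation require infinite memory (de Alfaro and Henzinger 2000; Chatterjee 2011).

**Our contributions.**

- We introduce the *plan game*, a finite concurrent game of perfect observation. Under private revelations it is sound for both players, which gives decidability and determinacy.
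- We solve the plan game in exponential time without constructing it.
- We give one reduction that proves undecidability for every law that is not private.

**Outline.** Section 2 fixes the model and Section 3 defines the plan game. Sections 4 and 5 prove the two halves of Theorem 1. Sections 6 and 7 discuss related works and open questions. The longer proofs are in the appendix.

## 2 Preliminaries

We write $\mathcal D(X)$ for the distributions on a finite set $X$. We put $z^+=\max(z,0)$ and $z^-=(-z)^+$.

### 2.1 Games with signals and revelations

A *game* is a tuple $\mathcal G=(Q,A_1,A_2,S_1,S_2,\delta)$ of finite sets of states, actions and signals, with
$$\delta\colon Q\times A_1\times A_2\to\mathcal D(S_1\times S_2\times Q).$$
We take $A_1$ and $A_2$ disjoint. Given priorities $p\colon Q\to\{0,\dots,d\}$, Player 1 (she) wins a play if the largest priority seen infinitely often is even. Otherwise Player 2 (he) wins. We may assume $d\le |Q|+1$.

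A *revelation law* is a distribution $\mu$ on the subsets of $\{1,2\}$. The game $\mathcal G_\mu$ starts in a state $q_0$ known to both players. At time $k$ they choose actions $a_k,b_k$. Then $(s_1,s_2,q_{k+1})$ is drawn from $\delta(q_k,a_k,b_k)$ and, independently, $R_{k+1}$ is drawn from $\mu$. Player $i$ observes $s_i$. If $i\in R_{k+1}$, this player is *informed at time $k+1$* and also observes $(a_k,b_k,q_{k+1})$. Nothing else is observed.

This is a two-player form of the optimistic semantics of Belly et al. Our revelations include the last actions, which makes no difference for a single player.

**Strategies.** A *strategy* maps a player's past actions and observations to distributions on actions. By Kuhn's theorem, we may equivalently draw a pure strategy at random, or let players remember private coin tosses.

A strategy is *almost sure* if it wins with probability 1 against every opposing strategy. It is *positive* if it wins with positive probability against each of them, and *uniformly positive* if these probabilities have a positive lower bound. A player wins *limit-surely* if, for every $\varepsilon>0$, some strategy guarantees probability at least $1-\varepsilon$.

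**A normal form for private laws.** If a private law vanishes on $\{2\}$, it also vanishes on $\emptyset$, so Player 1 is always informed. We can then copy her revelations into her signals and decide whether she is informed by an independent fair coin. She gains only a private source of randomness. The same applies to Player 2. For private laws we may therefore assume
$$\mu(\{1\})>0,\qquad \mu(\{2\})>0,\qquad \mu(\{1,2\})>0. \tag{$*$}$$

### 2.2 Concurrent games

A *concurrent game* is a finite stochastic game in which both players observe all past nodes and moves. The *value* of a node for a player is the supremum of the winning probabilities that this player can guarantee.

**Theorem 2.** *In a concurrent parity game:*

- *(a) The values of the two players sum to 1* (Martin 1998; Maitra and Sudderth 1998).
- *(b) The set of nodes of value 1 for a player is computable and depends only on the supports of the transitions* (de Alfaro and Henzinger 2000; Chatterjee, de Alfaro, and Henzinger 2011).

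Finer forms of these results are stated where we use them.

## 3 The plan game

**Policies and tests.** Let $i$ be a player and $j$ the opponent. A *policy* of $i$ is a map $\pi\colon S_i^*\to A_i$. It describes how to play without further revelations. Its *first action* is $\pi(\epsilon)$, and its *residual* after a signal $s$ is $\pi/s\colon w\mapsto\pi(sw)$.

A *test* of $j$ is a word
$$t=(q_0,e_0)\cdots(q_{\ell-1},e_{\ell-1})\,q_\ell\in (Q\times A_j)^*Q .$$
It has length $\ell$, starts in $q_0$, and ends in $q_\ell$. The tests of length zero are the states, and every policy *admits* them. A policy $\pi$ of $i$ admits $(q,e)t$ if there is a signal $s\in S_i$ such that:

- in $q$, the actions $\pi(\epsilon)$ and $e$ can lead to the first state of $t$ while $i$ receives $s$; and
- $\pi/s$ admits $t$.

We write $T(q,\pi,e)=\{t\mid \pi\text{ admits }(q,e)t\}$.

**Lemma 3.** *Suppose we are given a state $q$, an action of Player $i$, and for each $e\in A_j$ a nondeterministic automaton accepting a set $N_e$ of tests. One can decide in exponential time whether some policy $\pi$ with that first action has $T(q,\pi,e)\cap N_e=\emptyset$ for all $e$.*

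**Plans.** A *plan of depth $L\geq 1$* is the restriction $P$ of a policy $\pi$ to words of length less than $L$. It determines the set $T(q,P,e)$ of tests in $T(q,\pi,e)$ of length less than $L$.

Write $t\sqsubseteq t'$ if $t$ is obtained from $t'$ by deleting letters $(q,e)$. The final state is always kept. A policy $\pi$ *implements* $P$ at $q$ if they have the same first action and, for each $e$, every test in $T(q,\pi,e)$ lies above some test in $T(q,P,e)$.

**Lemma 4.** *One can compute $L_0$ such that, for all $L\ge L_0$, every plan of depth $L$ of either player has an implementation at every state.*

Both lemmas are proved in Appendix A. From now on, plans have a fixed depth $L\ge L_0$.

**Staying in a set.** To treat almost-sure winning, we fix a set $Z\subseteq Q$ and one player, the *guard*, who must keep the play in $Z$. Taking $Z=Q$ removes this restriction.

A strategy of the guard is *admissible* if no history compatible with it leaves $Z$. A policy or plan of the guard is *admissible at $q\in Z$* if all tests in its sets $T(q,\cdot,e)$ end in $Z$. All strategies, policies and plans of the other player are admissible. Truncation and implementation preserve admissibility, and so does taking residuals along possible transitions.

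Assume that the guard has an admissible plan at every state of $Z$. Let $A_j(q)$ be the set of first actions of the admissible plans of $j$ at $q$. A test of $j$ is *legal* if its states lie in $Z$ and each of its letters $(q,e)$ has $e\in A_j(q)$.

Let $T_Z(q,\cdot,e)$ consist of the legal tests in $T(q,\cdot,e)$. For an admissible policy or plan and $e\in A_j(q)$, this set contains all possible successor states.

**Definition (Plan game).** The nodes of the concurrent game $\mathcal H_Z$ are:

- the *states* $q\in Z$, with priority $p(q)$;
- the *positions*, with priority 0. These are a *root* $q^\circ$ for each $q\in Z$, said to start in $q$, and the legal tests of either player of length $1,\dots,L-1$.

A state $q$ leads to $q^\circ$. At a position $n$ starting in $q$, the players move simultaneously. A move of Player $j$ consists of an admissible plan $P_j$ at $q$, with first action $e_j$, and a *selector*. The selector assigns a test in $T_Z(q,P',e_j)$ to each admissible opposing plan $P'$. One of five options is then drawn uniformly:

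1. Stay at $n$.
2. Go to the test that Player 1 selected for $P_2$.
3. Go to the test that Player 2 selected for $P_1$.
4. Go to a uniformly random possible successor state of $q$ under $(e_1,e_2)$.
5. If $n=(q,e)t$ is a test of Player $j$ and $e_j=e$, go to its *tail* $t$. Otherwise stay at $n$.

Thus each player may inspect the opponent's plan and try to follow a path that it allows. Each step along this path requires a new plan, which the opponent may inspect in turn.

## 4 Private revelations

### 4.1 Soundness of the plan game

**Proposition 5.** *Assume $(*)$. Let $i$ be either player and $q\in Z$, and restrict both players in $\mathcal G_\mu$ to admissible strategies.*

- *(a) If $q$ has value 1 for $i$ in $\mathcal H_Z$, then $i$ wins limit-surely from $q$.*
- *(b) If $q$ has positive value for $i$ in $\mathcal H_Z$, then $i$ has a uniformly positive strategy from $q$.*
- *(c) If every state of $Z$ has value 1 for $i$ in $\mathcal H_Z$, then $i$ has an almost-sure strategy from $q$.*

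The plan game gives a player two powers that are absent from $\mathcal G_\mu$. The proof in Appendix B recovers each at the cost of a constant factor.

The first power is to see the opposing plan. Against a known strategy, a player can guess the most likely plan, and the opponent keeps that plan while uninformed. A minimax argument then removes the need to know the strategy.

The second power is to choose a fresh plan while being tested. Here privacy is essential. Whatever the tester observes, the other player may just have been informed, and may then punish the test.

The constant factors are harmless because, by Theorem 2(b), we can bias the plan game arbitrarily strongly against the player.

### 4.2 Decidability and qualitative determinacy

**Theorem 6.** *For a private law, the two equivalences of Theorem 1(1) hold. Almost-sure, positive and limit-sure winning are decidable and depend only on supports.*

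*Proof.* Assume $(*)$. By symmetry, it suffices to consider Player 1.

First take $Z=Q$. By Theorem 2(a), either $q$ has value 1 for Player 1 in $\mathcal H_Q$, or it has positive value for Player 2. Proposition 5(a,b) gives the equivalence for limit-sure winning, and Theorem 2(b) decides which case holds.

For almost-sure winning, let Player 1 be the guard and start with $Z=Q$. Repeat the following step until $Z$ is stable or empty:

> If some states of $Z$ have no admissible plan, remove them. Otherwise remove the states whose value for Player 1 in $\mathcal H_Z$ is less than 1.

By Proposition 5(c), she wins almost surely from each remaining state. We show by induction that Player 2 has a positive strategy from each removed state.

Suppose $q$ is removed from $Z$, and he has a positive strategy $\tau_r$ from each $r\notin Z$. There is a strategy $\tau$ that wins with positive probability against every admissible strategy from $q$. In the second removal case, this is Proposition 5(b). In the first case it is vacuous: since $\mu(\{2\})>0$, a pure admissible strategy would yield an admissible policy, namely its behavior when never informed.

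Let $\tau_{k,r}$ play uniformly at random for $k$ rounds and then follow $\tau_r$. Player 2 draws one of the countably many strategies $\tau$ and $\tau_{k,r}$, each with positive probability.

If her strategy is admissible, $\tau$ wins with positive probability. Otherwise, some history compatible with her strategy reaches a state $r\notin Z$ at a time $k$. This history has positive probability under $\tau_{k,r}$, and $\tau_r$ wins with positive probability against her continuation. Hence the mixture is positive.

This proves the equivalence for almost-sure winning, which also decides positive winning. Every step depends only on supports. ∎

### 4.3 Complexity

**Theorem 7.** *For a private law $\mu$, the three problems are in EXPTIME. They are EXPTIME-hard if $\mu(\{1,2\})<1$.*

Lemma 4 gives no useful bound on the size of $\mathcal H_Z$. However, in the fixed-point characterization of its nodes of value 1, the tail of a test matters only through one label from a small set. Polynomially many nodes therefore carry the whole computation, and plans are needed only through the queries of Lemma 3. The proof is in Appendix C.

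## 5 Revelations that are not private

**Theorem 8.** *If $\mu$ is not private, then almost-sure, positive and limit-sure winning are undecidable. This holds even for games with four priorities in which one of the two players is promised to have an almost-sure strategy.*

After exchanging the players and shifting the priorities if necessary, there is $R\subseteq\{1\}$ with $\mu(R)>0=\mu(R\cup\{2\})$. Call time $k$ *quiet* if $R_k\cap\{1\}=R$. Player 1 recognizes quiet times, and at such a time Player 2 is almost surely uninformed.

We reduce from the undecidable value-1 problem (Gimbert and Oualhadj 2010). Given a probabilistic automaton $\mathcal A$ with initial state $r_0$, it asks whether some words are accepted with probabilities arbitrarily close to 1.

The game is a sequence of *trials*.

1. From an initial state, a hidden fair coin leads either to a state $\mathsf{free}$ or to $r_0$. In the latter case the trial is *audited*.
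2. Player 1 plays letters. For each letter, a map $\omega$ on the states of $\mathcal A$ is drawn by sampling a successor $\omega(r)$ of each $r$ independently. Player 2 receives $\omega$ as his signal. A state $r$ moves to $\omega(r)$, while $\mathsf{free}$ stays unchanged.
3. Player 1 ends the word with an action $\#$, which leads to a marked copy of the current state. There she chooses *go* or *quit*, and he simultaneously reports *yes* or *no*.
4. The trial ends in one of four states $o_1,\dots,o_4$, which lead back to the initial state. After *go* in a free trial, *yes* gives $o_2$ and *no* gives $o_3$. After *go* in an audited trial, a false report on whether the current state is accepting gives $o_4$. All other cases give $o_1$.

State $o_k$ has priority $k$, and all other states have priority 1. Public signals announce the start of a trial and the end of its word. There are no signals besides these and the maps. Player 2's action matters only in marked states.

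The maps have the same law in free and audited trials. By composing them, Player 2 always knows the run of $\mathcal A$ that he should report on. If he is uninformed, the possibility of an audit keeps him honest. Appendix D shows that Player 1 wins almost surely if $\mathcal A$ has value 1, and that Player 2 does otherwise.

Theorems 6, 7 and 8 together prove Theorem 1.

## 6 Related works

The closest work is that of Belly et al. (2025). Their undecidability theorem concerns public revelations of the state and needs only two priorities. Theorem 8 uses four, but covers every law that is not private. From their reductions we borrow the reset construction for hardness, indistinguishable copies, and trials of increasing precision.

Asadi, Chatterjee, Lurie, and Saona (2026) solve limit-sure winning and value approximation for revealing POMDPs with parity objectives. Asadi, Chatterjee, and Lurie (2026) treat long-run averages. Both papers concern a single player.

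Among results for games, Bertrand, Genest, and Gimbert (2017) allow arbitrary signals, with almost-sure objectives up to Büchi. Berwanger and Mathew (2017) obtain decidability when common knowledge of the state recurs, which private revelations need not produce. Chatterjee, Lurie, Saona, and Ziliotto (2026) approximate the uniform value of hidden stochastic games under a Doeblin condition. We make no mixing assumption on the transitions.

Our proofs use Martin's (1998) method of playing an infinite game through short auxiliary games, and the solution of concurrent parity games by Chatterjee, de Alfaro, and Henzinger (2011). The summaries of finite play segments in Appendix C follow the style of Walukiewicz (2001).

## 7 Perspectives

When states and actions are revealed at random, qualitative parity games are decidable exactly if neither player can rule out that the other was informed.

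We leave two questions open. First, do privately revealing games have a value, and can it be approximated? Our reduction loses constant factors, so it does not answer this. Second, does decidability survive if revelations hide the opponent's last action? Our proof uses that action when guessing the opposing plan.

## A Additional details for Section 3

*Proof of Lemma 3.* Take the product of $\mathcal G$ with the disjoint union of the automata. Let an adversary choose the opposing actions, the transitions of $\mathcal G$, and the automaton's run. The required policy is a strategy that sees only the signals in $S_i$ and surely avoids acceptance. The subset construction (Reif 1984) turns this into a safety game of exponential size. ∎

*Proof of Lemma 4.* By Higman's (1952) lemma, $\sqsubseteq$ is a well-quasi-order. So each policy $\pi$ has a number $\ell(\pi)\ge1$ such that every test in every set $T(q,\pi,e)$ lies above a test of that set of length less than $\ell(\pi)$.

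The policies that agree with $\pi$ on words shorter than $\ell(\pi)$ form an open subset of the compact space $A_i^{S_i^*}$. Finitely many such subsets cover the space. Let $L$ be at least the corresponding numbers $\ell(\pi)$. Every plan of depth $L$ agrees up to depth $\ell(\pi)$ with one of these finitely many policies $\pi$, which therefore implements it.

The property passes from $L$ to $L+1$, since extending a plan enlarges its sets of tests. For a given $L$ it is decidable by Lemma 3, because the upward closure of a finite set of tests is regular. Hence $L_0$ can be found by search. ∎

## B Additional details for Section 4.1: soundness

By symmetry, take $i=1$. Either player may be the guard.

Let $\beta>0$ be a lower bound on the three probabilities in $(*)$ and on the nonzero probabilities of $\delta$. Let $M$ be the number of plans of Player 2, and set
$$\alpha=\frac{\beta^2}{|S_1||A_2|},\qquad \gamma_\ell=\frac{\alpha^{L-\ell}}{M}\quad(0\le\ell\le L),\qquad K=\frac{6}{\gamma_0}\Bigl(1+\frac{3|A_2|}{\beta}\Bigr).$$

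In the *biased game* $\mathcal H'$, a move of Player 2 also names one of the five options for each move of Player 1. The named option is used with probability $K/(K+1)$. Otherwise the option is drawn uniformly. Up to duplicating moves, $\mathcal H'$ has the same supports as $\mathcal H_Z$. By Theorem 2, it has the same nodes of value 1 and of value 0.

### B.1 One phase

Fix $f\colon Z\to[0,1]$. Stop $\mathcal H'$ when it reaches a state $q$, and pay $f(q)$ to Player 1. By option 4, this game stops almost surely under all strategies. Let $v$ be its value function, with $v(q)=f(q)$ on states.

A *phase* of $\mathcal G_\mu$ starts in a state known to Player 1. Whenever she is informed, a private coin ends the phase with probability $1/3$. If it does not, she may choose to end the phase.

**Lemma 9.** *From each $q\in Z$, Player 1 has a strategy for one phase, admissible until its end, such that $\mathbb E[f(q_{\mathrm{end}})]\ge v(q^\circ)$ against every admissible strategy of Player 2.*

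*Proof.* The pure admissible strategies of each player form a compact metric space. The payoff is continuous, because the length of a phase has a uniform geometric tail. By the minimax theorem (Glicksberg 1952), it suffices to fix a distribution $\tau$ on his pure admissible strategies and find a response to it.

**Step 1: inequalities in the biased game.** Let $x$ be a distribution on her admissible plans at $q$, and write $x(a)$ for the probability of first action $a$. For $b\in A_2(q)$ and $c\in[0,1]$, define
$$
\begin{aligned}
\mathrm{loss}_q(x,b,c)&=\sum_P x(P)\,\bigl(c-\min v(T_Z(q,P,b))\bigr)^+,\\
\mathrm{gain}_q(x,b,c)&=\min_{P'}\sum_P x(P)\,\bigl(\max v(T_Z(q,P',P(\epsilon)))-c\bigr)^+ .
\end{aligned}
$$
Here $P'$ ranges over his admissible plans at $q$ with first action $b$.

Let $n$ be a position starting in $q$, and let $c=v(n)$. Let $x_n$ be the distribution of plans in an optimal mixed move of Player 1 at $n$. Given $b$, let Player 2 answer with the minimizing $P'$, select tests of least value, and name an option of least value.

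Option 1 has value $c$. So the best option has value $v_{\max}\ge c$, and the worst has value $v_{\min}\le c$. Optimality gives
$$K\,\mathbb E[c-v_{\min}]\le \mathbb E[v_{\max}-c].$$
Options 2, 3 and 4 have value at most $\max v(T_Z(q,P',P(\epsilon)))$, because both sets of tests contain all successor states. We obtain, for all $b\in A_2(q)$,
$$K\,\mathrm{loss}_q(x_n,b,c)\le \mathrm{gain}_q(x_n,b,c)+B_n \tag{1}$$
in each of the following cases.

- The position $n$ is a root, and $B_n=0$.
- It is her test $(q,a)t$, and $B_n=x_n(a)(v(t)-c)^+$.
- It is his test $(q,b_0)t$ with $v(t)<c$, and $B_n=0$.

In the last case, option 5 also gives
$$K\,(c-v(t))\le\mathrm{gain}_q(x_n,b_0,c). \tag{2}$$

**Step 2: thresholds for policies.** Given $q\in Z$, $b\in A_2(q)$ and $y\in[0,1]$, call $c\in[0,1]$ *defensible* if $c\le y$, or if some $x$ satisfies
$$
\begin{aligned}
K\,\mathrm{loss}_q(x,b',c)&\le\mathrm{gain}_q(x,b',c)\quad\text{for all }b'\in A_2(q),\\
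K\,(c-y)&\le\mathrm{gain}_q(x,b,c).
\end{aligned}\tag{3}
$$
Decreasing $c$ preserves (3). By compactness, the defensible numbers form a closed interval $[0,F_{q,b}(y)]$. The function $F_{q,b}$ is nondecreasing, and $F_{q,b}(y)\ge y$.

On his legal tests of any length, define
$$U(q)=f(q),\qquad U((q,b)t)=F_{q,b}(U(t)).$$
Inserting a letter cannot decrease $U$, so $U$ is monotone for $\sqsubseteq$. By Higman's lemma, it attains its minimum on every nonempty set. By (1), (2) and induction, $U(t)\ge v(t)$ for tests of length less than $L$.

For an admissible policy $\pi$ of Player 1 at $q$, put
$$\psi(q,\pi,b)=\min U(T_Z(q,\pi,b)),$$
$$\varphi(q,\pi)=\min\Bigl(f(q),\ \min_{b\in A_2(q)}F_{q,b}(\psi(q,\pi,b))\Bigr).$$
Thus $\varphi(q,\pi)$ is the minimum of $U$ over the legal tests that start in $q$ and are admitted by $\pi$. If the actions $\pi(\epsilon)$ and $b\in A_2(q)$ can lead from $q$ to $q'$ with signal $s$ for her, it follows that
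$$\varphi(q',\pi/s)\ge\psi(q,\pi,b). \tag{4}$$
A test below a legal test is legal. So if $\pi$ implements $P$ at $q$, then
$$\psi(q,\pi,b)\ge\min v(T_Z(q,P,b)). \tag{5}$$

**Step 3: the response.** Let $\rho_k$ be the policy that Player 2 will follow from time $k$ if he is not informed after time $k$. It is determined by his pure strategy and his observations, and its first action is $b_k$. It is admissible at $q_k$, since $\mu(\{1\})>0$. If he receives $s$ and is uninformed at time $k+1$, then $\rho_{k+1}=\rho_k/s$.

When Player 1 is informed at time $k$, call a legal test $t$ of hers *credible* if it starts in $q_k$, has length $\ell<L$, and
$$\Pr(\rho_k\text{ admits }t\mid\text{her information})\ge\gamma_\ell .$$
Her information includes her own past random choices, and these probabilities are defined by induction on $k$. The test $q_k$ is always credible.

She maintains a policy and a number $c_k$. To *draw from $x$* means to draw a plan from $x$ and adopt an implementation of it at the current state.

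At time 0 she draws from $x_{q^\circ}$, and $c_0=v(q^\circ)$. At time $k\ge1$, let $\pi_k$ be the residual of her previous policy, and let $\varphi_k=\varphi(q_k,\pi_k)$. If she is uninformed, she keeps $\pi_k$, and we put $c_k=\varphi_k$ (a number she need not know). If she is informed, each of the following occurs with probability $1/3$.

- *End.* The phase ends.
- *Attack.* She takes a credible test $t$ of largest value $v(t)$. If $t=q_k$, she ends the phase. Otherwise she draws from $x_t$, and $c_k=v(t)$.
- *Defend.* She picks $b\in A_2$ uniformly. Suppose $b\in A_2(q_k)$ and $y=\psi(q_k,\pi_k,b)<\varphi_k$. Then she draws from an $x$ satisfying (3) with $c=\varphi_k$, and $c_k=\varphi_k$. Such an $x$ exists because $y<\varphi_k\le F_{q_k,b}(y)$. For any other $b$ she ends the phase.

If the phase ends at time $k$, put $c_m=f(q_k)$ for all $m\ge k$. In every case $c_k\ge\varphi_k$.

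After observations that have probability zero under $\tau$, she ends the phase as soon as she is informed. She always follows an admissible policy, so the response is admissible.

We show that $\Delta_k=c_{k+1}-c_k$ has nonnegative expectation. Bounded convergence then gives $\mathbb E[f(q_{\mathrm{end}})]\ge c_0$, as required.

Call time $k$ *active* if she draws from some $x$ at that time. At an active time, put
$$\Gamma_k=\mathrm{gain}_{q_k}(x,b_k,c_k)+B,$$
where $B=B_t$ if she attacks with $t$, and $B=0$ otherwise. At other times put $\Gamma_k=0$.

**Step 4: losses.** If she draws $P$ at an active time, (4) and (5) give
$$\Delta_k^-\le\bigl(c_k-\min v(T_Z(q_k,P,b_k))\bigr)^+ .$$
Given her information, her draw is independent of $b_k$. By (1) and (3), active times therefore contribute at most $\mathbb E[\Gamma_k]/K$ to $\mathbb E[\Delta_k^-]$.

If $k\ge1$ and the phase has not ended before time $k$, let $J_k=(\varphi_k-\psi(q_k,\pi_k,b_k))^+$. Otherwise let $J_k=0$. When she is uninformed, (4) gives $\Delta_k^-\le J_k$.

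Condition on his pure strategy, on everything preceding the draw of $R_k$, and on whether $2\in R_k$. This determines $b_k$ and $J_k$. By $(*)$, she is still informed with conditional probability at least $\beta$. She then defends with $b=b_k$ with probability $1/(3|A_2|)$, and in that case $\Gamma_k\ge KJ_k$ by (3). Hence $\mathbb E[J_k]\le 3|A_2|\,\mathbb E[\Gamma_k]/(\beta K)$. Altogether,
$$\mathbb E[\Delta_k^-]\le\frac1K\Bigl(1+\frac{3|A_2|}\beta\Bigr)\mathbb E[\Gamma_k]=\frac{\gamma_0}{6}\,\mathbb E[\Gamma_k]. \tag{6}$$

**Step 5: gains.** Condition on her information $I$ at an active time, just before she draws from $x$. Write $q=q_k$, and let $\nu(b)=\Pr(b_k=b\mid I)$.

For each $b$ with $\nu(b)>0$, there is a plan $P^b$ with first action $b$ that is the truncation of $\rho_k$ with probability at least $\nu(b)/M$. Suppose she draws a plan with first action $a$. Let $t$ maximize $v$ on $T_Z(q,P^b,a)$, and let $q'$ be its first state.

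Whenever $\rho_k$ extends $P^b$, some transition leads to $q'$ with a signal $s_2$ such that $\rho_k/s_2$ admits $t$. This transition, together with $R_{k+1}=\{1\}$, has probability at least $\beta^2$. So for some $s_1\in S_1$, the event

> she receives $s_1$, she is informed of $(a,b,q')$, and $\rho_{k+1}$ admits $t$

has probability at least $\beta^2\nu(b)/(M|S_1|)\ge\gamma_{L-1}\nu(b)$.

The observation in this event has probability at most $\nu(b)$. After that observation, $t$ is therefore credible, and an attack gives $c_{k+1}\ge v(t)$. Observations with different $b$ are disjoint. Summing over $b$ and averaging over her plan gives
$$\mathbb E[\Delta_k^+\mid I]\ge\frac{\gamma_0}{3}\sum_b\nu(b)\,\mathrm{gain}_q(x,b,c_k). \tag{7}$$

Now suppose that she is attacking with a credible test $(q,a)t$ of length $\ell$, and draws a plan with first action $a$. By the same argument, with probability at least $\beta^2\gamma_\ell$ she is informed of the first state of $t$ and $\rho_{k+1}$ admits $t$. Some pair $(s_1,b)$ carries probability at least $\alpha\gamma_\ell=\gamma_{\ell-1}$ of this event. After the corresponding observation, $t$ is credible. Hence
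$$\mathbb E[\Delta_k^+\mid I]\ge\frac{\gamma_0}{3}\,x(a)\,(v(t)-c_k)^+=\frac{\gamma_0}{3}\,B. \tag{8}$$
At the other active times $B=0$, so the last bound holds there too.

Averaging (7) and (8) gives $\mathbb E[\Delta_k^+]\ge\frac{\gamma_0}6\mathbb E[\Gamma_k]$. With (6), this proves $\mathbb E[\Delta_k]\ge0$. ∎

### B.2 From phases to plays

The determinacy proofs behind Theorem 2(a) give the following function, as a winning strategy in their auxiliary game of perfect information.

**Theorem 10** (Martin 1998; Maitra and Sudderth 1998). *Suppose a node $q$ of a concurrent parity game has value $w$ for a player, and let $\varepsilon>0$. There is a function $m$ from the histories starting at $q$ to $[0,1]$ such that:*

- *$m(q)\ge w-\varepsilon$;*
- *after each history $h$, the player has a mixed move under which the expected next value of $m$ is at least $m(h)$, against every opposing move;*
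- *$m$ tends to 0 along every play that the player loses.*

*Proof of Proposition 5.* Apply Theorem 10 to $q$ in $\mathcal H'$. Player 1 plays $\mathcal G_\mu$ in consecutive phases. At the start of phase $k$, she holds a history $h_k$ of $\mathcal H'$ that ends in the current state. Initially $h_0=q$. Let $y_k=m(h_k)$.

Consider the extensions of $h_k$ up to their next visit to a state. Let $f_k(q')$ be the supremum of $m$ over those that end in $q'$, or 0 if there are none. By playing the mixed moves of Theorem 10, she guarantees at least $y_k$ in the stopped game with payoff $f_k$. For phase $k$ she uses the strategy of Lemma 9 for $f_k$.

If the phase ends in $q'$, she chooses such an extension $h_{k+1}$, ending in $q'$, with
$$m(h_{k+1})\ge f_k(q')-\varepsilon2^{-k-1}.$$
If there is none, all later numbers $y_{k'}$ and functions $f_{k'}$ are set to 0.

Given the whole past, the continuation of Player 2's strategy is admissible. So Lemma 9 applies to every phase, and $Y_k=y_k-\varepsilon2^{-k}$ is a bounded submartingale.

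If the sequence of states at which phases end violates the parity objective, then $y_k\to0$. That sequence therefore satisfies the objective with probability at least $Y_0\ge w-2\varepsilon$.

Each visit to a state after time 0 ends a phase with conditional probability at least $\beta/3$. By the conditional Borel–Cantelli lemma, almost surely the states seen infinitely often are exactly those that end infinitely many phases. She thus wins with probability at least $w-2\varepsilon$. This proves (a) and (b).

For (c), take $\varepsilon=1/8$ and restart the construction from the current state whenever $y_k<1/2$. In each attempt, $1-Y_k$ is a nonnegative supermartingale that starts at most at $1/4$. So the attempt is abandoned with conditional probability at most $1/2$. Almost surely some attempt lasts forever. Along it $y_k\ge1/2$, so its phase-ending states satisfy the objective, and she wins almost surely. ∎

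## C Additional details for Section 4.3: complexity

### C.1 Upper bound

By the proof of Theorem 6, it suffices to find the states of value 1 for Player 1 in $\mathcal H_Z$ in exponential time, for one sufficiently large $L$. Lemma 3 computes the sets $A_j(q)$ and decides whether admissible plans exist.

We use the following properties of the formula for limit-sure winning.

**Theorem 11** (Chatterjee, de Alfaro, and Henzinger 2011). *In a concurrent parity game with priorities at most $d$, the set of nodes of value 1 for Player 1 is*
$$\mathrm{gfp}\,X_D.\ \mathrm{lfp}\,X_{D-1}\cdots\mathrm{lfp}\,X_1.\ \mathrm{gfp}\,X_0.\ \Phi(X_0,\dots,X_D),$$
*where $D=O(d)$ is even and $\Phi$ is a monotone predecessor operator.*

*For arguments nested as $X_{D-1}\subseteq\dots\subseteq X_1\subseteq X_0\subseteq X_2\subseteq\dots\subseteq X_D$, membership of $n$ in $\Phi$ depends only on its priority and its local matrix. This matrix records, for each pair of moves and each $k$, whether all successors lie in $X_k$ and whether some successor does. Membership is decidable in time $N^{O(d)}$ for a matrix of size $N$.*

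The operator asks for a mixed move of Player 1 that satisfies, against all mixed moves of Player 2, a condition monotone in the probabilities of the sets $X_k$. In particular, membership is monotone in the entries of the matrix, and is unaffected by adding or deleting dominated moves of either player.

**The labelling game.** Order the *labels* $\Lambda=\{0,\dots,D,\infty\}$ by
$$D-1\prec\dots\prec3\prec1\prec0\prec2\prec\dots\prec D\prec\infty .$$
On finite labels, the numerical maximum is monotone for $\preceq$. Raising the terms of a sequence in this order preserves the property of having an even $\limsup$.

A labelling $\lambda$ of the successors of $n$ is *valid* if $n\in\Phi$ for the sets $X_k=\{n'\mid\lambda(n')\preceq k\}$. Lowering labels preserves validity.

In the *labelling game*, Prover chooses a valid labelling at the current node, and Refuter moves to a successor with a finite label. A player who cannot move loses. Prover wins an infinite play if the largest label chosen infinitely often is even.

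This is the usual game for nested fixed points (see Baldan et al. 2019), restricted to nested sets. The restriction is harmless: closing the sets upward along $\preceq$ gives Refuter only choices that are worse for him. So Prover wins exactly from the nodes of value 1, and she can do so positionally.

**Hubs.** A successor of a position of $\mathcal H_Z$ can occur in three roles: as the position itself, as its tail, or as an *exit* (options 2, 3 and 4). We may let Prover label these roles separately. Indeed, giving each node the least of its labels recovers a valid labelling and offers Refuter nothing new.

A positional winning strategy never gives an odd label to staying. We may therefore fix that label to 0 and remove Refuter's option to stay, which cannot help him.

At a test $(q,e)t$, the local matrix depends on $t$ only through the label of the tail. We can therefore split Prover's move in two.

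1. She announces the label $k$ of the tail. Refuter either moves to $t$ with label $k$, if $k$ is finite, or moves to a new node $(q,e,k)$ with label 0.
2. At $(q,e,k)$, she completes a valid labelling, and Refuter chooses an exit.

These changes preserve the winner. Call the states, the roots and the triples $(q,e,k)$ *hubs*. There are polynomially many hubs. Every segment of play between two hubs is finite, because the test gets shorter.

**Summaries.** Let $\theta$ map hubs to labels. Prover *enforces* $\theta$ from a hub if she can avoid getting stuck before the next hub $h$, and can ensure that the largest label on the way is $\succeq\theta(h)$.

In the *summary game*, Prover chooses at each hub a map $\theta$ that she can enforce. Refuter then chooses a hub $h$ with $\theta(h)$ finite, producing the label $\theta(h)$.

This game has the same winner. In one direction, Prover concatenates her enforcing strategies. In the other, she fixes a positional winning strategy. She lets $\theta(h)$ be the $\preceq$-least maximum label over the segments to $h$ that it allows, or $\infty$ if there are none.

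The summary game is a parity game of exponential size with $O(d)$ priorities, so it can be solved in exponential time. It remains to decide which maps can be enforced.

**Deciding enforceability.** Fix $\theta$. For a legal test $t$, let $g(t)$ be the $\preceq$-least finite label $k$ such that Prover can meet $\theta$ after entering $t$ with current maximum $k$. Put $g(t)=\infty$ if there is none.

Then $g(q)=\theta(q)$. Moreover, $g((q,e)t)$ is the least finite $k$, if any, for which some $k'\in\Lambda$ satisfies
$$k\succeq\theta(q,e,k')\quad\text{and}\quad\bigl(k'=\infty\ \text{ or }\ \max(k,k')\succeq g(t)\bigr).$$
This recursion defines $g$ on legal tests of every length. It is computed by an automaton with $|\Lambda|$ states that reads from right to left. Hence the sets $\{t\mid g(t)\succ k\}$ and $\{t\mid g(t)\prec k\}$ have nondeterministic automata with $O(d)$ states.

From a state $q$, Prover enforces $\theta$ exactly when the label $\theta(q^\circ)$ is valid for its only successor. From a root or a triple, she enforces $\theta$ exactly when labelling the exits by $g$ is valid.

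An entry of the resulting local matrix depends only on the two first actions and the labels of the two selected tests. Up to dominated moves, Player 1 selects tests of least label and Player 2 selects tests of greatest label, in the order $\preceq$.

Call a pair $(a,u)$, with $u\colon A_2(q)\to\Lambda$, *feasible* if some admissible policy $\pi$ of Player 1 with first action $a$ satisfies
$$g(t)\preceq u(b)\quad\text{for all }b\in A_2(q)\text{ and }t\in T_Z(q,\pi,b).$$
Define feasible pairs for Player 2 in the same way, with $\succeq$. There are exponentially many pairs, and Lemma 3 decides feasibility of each in exponential time.

If a pair is feasible, the truncation of its policy satisfies the same conditions. If it is not, König's lemma gives a depth beyond which no admissible plan satisfies them. There are finitely many choices of $Z$, $\theta$, $q$ and the pair, so we may take $L$ beyond all these depths. The algorithm does not need to know $L$.

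Up to dominated moves, the local matrix is then the matrix indexed by the feasible pairs, with $u$ giving the label of the test selected by the opponent. It has exponential size, so Theorem 11 decides validity in exponential time. ∎

### C.2 Lower bound

We adapt the reset construction of Belly et al. Almost-sure safety in POMDPs is EXPTIME-hard (see Chatterjee, Chmelík, and Tracol 2016).

Since $\mu(\{1,2\})<1$, some player is uninformed with positive probability. By symmetry, let it be Player 1. Give her a POMDP and give Player 2 a single action. At every step, with probability $1/2$, replace the transition by an announced reset to the initial state. Unsafe states have priority 1 and the others have priority 0.

If the POMDP has a safe strategy, she wins almost surely by restarting it at each reset.

Otherwise, by compactness, there are $m$ and $\kappa>0$ such that every POMDP strategy reaches an unsafe state within $m$ steps with probability at least $\kappa$. After each reset, with a fixed positive probability, the next $m$ steps contain neither a reset nor a revelation to her. Unsafe states are therefore visited infinitely often almost surely, whatever she does.

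Thus each of the three problems, for either player, decides the safety problem or its complement. ∎

## D Additional details for Section 5

*Proof of Theorem 8.* The *truthful report* in a trial is *yes* exactly when the composition of its maps sends $r_0$ to an accepting state.

Suppose first that $\mathcal A$ accepts every word with probability at most $1-\kappa$, where $\kappa>0$. Let Player 2 report truthfully and play a fixed action outside marked states. Then $o_4$ never occurs.

In a free trial, Player 1 learns nothing about the maps before her final decision, even from revelations. So, given the past, the next trial satisfies
$$\Pr(o_3)\ge\kappa\,\Pr(\text{free and go})\ge\kappa\,\Pr(o_2).$$
By the conditional Borel–Cantelli lemma, almost surely $o_3$ occurs infinitely often if $o_2$ does. A trial that never ends has priority 1. Hence Player 2 wins almost surely.

Suppose now that $\mathcal A$ has value 1, and choose words $w_n$ accepted with probability at least $1-2^{-n}$. After playing *go* $n-1$ times, Player 1 plays $w_n\#$ in each trial. She then plays *go* if all times from the coin toss up to the arrival in the marked state were quiet, and *quit* otherwise. Since $\mu(R)>0$, she almost surely plays *go* infinitely often.

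Consider the trial of her $n$-th *go*, conditioned on the history before it. Quietness is independent of the coin and of the maps. Player 2 is uninformed between the coin toss and his report, so the pair formed by the maps and his report is independent of the coin. Let $\ell_n$ be the conditional probability that his report is not truthful. Then
$$\Pr(o_4)=\frac{\ell_n}2,\qquad \Pr(o_3)\le\frac{\ell_n+2^{-n}}2,\qquad \Pr(o_2)=\frac12-\Pr(o_3).$$

Apply the conditional Borel–Cantelli lemma. On the event $\sum_n\ell_n=\infty$, almost surely $o_4$ occurs infinitely often. On its complement, almost surely $o_3$ occurs finitely often and $o_2$ occurs infinitely often. In both cases Player 1 wins, so her strategy is almost sure. ∎
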